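# Generalized Orthogonal Matching Pursuit without a Stopping Rule: Exact Distortion for Large Selection Sizes in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (gOMP) selects $N$ columns per iteration. If its residual test is never met, it runs for $L=m/N$ iterations and interpolates the noise. We determine how the resulting distortion depends on $N$ when $N$ is large. We consider an $m\times n$ Gaussian matrix, Gaussian noise of energy $\sigma^2$, and a fixed $K$-sparse signal with signal-to-noise ratio $s$. We assume that $n\ge m^{1+\kappa}$ and $K(1+s)\le m^{1-\kappa}$ for some $\kappa>0$, that $\ln n=m^{o(1)}$, and that $L$ is an integer with $2\le L=O(\ln n)$. In this range, we obtain the squared distortion of every iterate up to a factor $1+o(1)$. Before the last iteration, its worst case over $s$ is smallest for $N\sim m/(2\ln(n/m))$, where it tends to $\frac{11}{16}\sigma^2$. At high signal-to-noise ratio, a larger $N$ makes it $o(\sigma^2)$. The last iteration adds $\sigma^2D/g^2$, where $g$ is standard normal and $D$ is explicit. This gives a sharp threshold in $N$ between stable and unstable interpolation when $n$ is polynomial in $m$.**

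***Index Terms*—Compressive sensing, generalized orthogonal matching pursuit (gOMP), stable recovery, interpolation, overfitting, phase transition**

## I. Introduction

Generalized orthogonal matching pursuit (gOMP) [1], [2] estimates a $K$-sparse vector $x\in\mathbb R^n$ from measurements

$$y=\Phi x+v,\qquad \Phi\in\mathbb R^{m\times n}. \tag{1}$$

In each iteration, it adds the $N$ columns most correlated with the residual to its list and refits by least squares (Table I). The loop ends when the residual falls below a tolerance or when $m$ columns have been chosen.

**TABLE I. The gOMP algorithm, in the form studied in [3]**

| Step | Operation |
|---|---|
| Start | $k=0$, $T^0=\emptyset$, $r^0=y$ |
| Loop condition | $\lVert r^k\rVert_2>$ tolerance and $k<m/N$ |
| Identification | $\Lambda^{k+1}$ indexes the $N$ entries of $\Phi'r^k$ of largest magnitude |
| Augmentation | $T^{k+1}=T^k\cup\Lambda^{k+1}$ |
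| Estimation | $x^{k+1}$ minimizes $\lVert y-\Phi z\rVert_2$ over $z$ supported in $T^{k+1}$ |
| Update | $r^{k+1}=y-\Phi x^{k+1}$, and $k$ increases by one |

Stability of gOMP has been studied through the restricted isometry property (RIP). Building on the analysis of OMP in [5], Wang, Kwon and Shim [3] stated a bound $\|x^k-x\|_2\le C\|v\|_2$ at $k=\lceil 10K/N\rceil$ under a constant RIP bound. In the later version [4], the bound is given at $k=\max\{K,\lfloor 8K/N\rfloor\}$ under $\delta_{\max\{9,N+1\}K}\le 1/8$. See also [6]. For Gaussian matrices, such results apply while $O(m/\ln(n/m))$ columns have been selected, and they give upper bounds only.

A user who does not know the noise level may set the tolerance too low. The loop then continues to $k=m/N$, far outside this range, and ends with the solution of a square system. We ask the following question.

*When gOMP runs to the end of its loop, how much does it amplify the noise, and which $N$ amplifies it least?*

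Interpolation of noise is called benign, tempered or catastrophic according as the squared distortion is negligible, comparable or unbounded relative to the noise energy $\sigma^2$ [7]. Lower bounds for sparse interpolators are given in [8], [9]. For basis pursuit with Gaussian measurements and a sufficiently sparse signal, the squared distortion is $(1+o(1))\sigma^2/\ln(n/m)$ [10]. That proof relies on the variational definition of basis pursuit, which has no counterpart for gOMP.

We answer the question for $N$ at least of order $m/\ln(n/m)$, in the Gaussian model and under assumptions (A1)–(A3) of Section II. Put $L=m/N$, $s=\|x\|_2^2/\sigma^2$ and $\alpha=\theta/(1+s+\theta)$, where $\theta\sim 2N\ln(n/m)/m$ is defined in (4). The contributions are twofold.

1) We determine the distortion at every iteration $1\le k<L$. In particular,

$$\frac{\|x^{L-1}-x\|_2^2}{\sigma^2}\sim F:=\alpha^2s+(1-\alpha)\Big(\alpha+\frac1{L-1}+\frac1{1+\theta}\Big). \tag{2}$$

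2) We obtain the limit law of the interpolating estimate,

$$\frac{\|x^{L}-x\|_2^2}{\sigma^2}\sim F+\frac{D}{g^2}, \tag{3}$$

where $g$ is standard normal and $D$ is given in (7).

These formulas show that all three kinds of overfitting occur for gOMP, and they locate each of them. They also identify $\theta=1$ as the best choice in this range when $s$ is unknown. We are not aware of an earlier exact evaluation of the distortion in this range of $N$, or of the threshold in the last iteration.

The proof uses several known ideas. The independence of an unselected column from the path of the algorithm goes back to [11]. Conditioned Gaussian descriptions of greedy selection appear in [12] for stagewise OMP and in [13] for OMP. The description of unselected vectors as Gaussians restricted to a convex set is used in [14] for Gaussian elimination. The main new step is Proposition 2.5. It shows that, for large $N$, each selected block after the first is a rank-one term plus a fresh Gaussian matrix, up to a polynomially small error. This holds even after almost $m$ columns have been chosen.

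Section II gives the model and the tools. Section III states the results. Sections IV and V prove the two theorems, and Section VI concludes.

We write $\Omega=\{1,\dots,n\}$, $T=\mathrm{supp}(x)$ and $\Gamma^k=T\setminus T^k$. Indices outside $T$ are called *null*. The $j$-th column of $\Phi$ is $\phi_j$. A prime denotes transposition and $\dagger$ the pseudo-inverse. From now on, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $V$, $P_V$ is the orthogonal projection onto $V$. For an index set $U$, $P_U$ is the projection onto $\mathrm{span}(\Phi_U)$.

## II. Preliminaries

The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/m)$, and $v\sim\mathcal N(0,\sigma^2I/m)$ is independent of $\Phi$. The signal $x$ is deterministic, with at most $K\ge1$ nonzero entries. The tolerance is zero. For a standard normal $g$, define $\tau,\omega,\theta,\alpha$ by

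$$\Pr(|g|>\tau)=\frac Nn,\qquad \omega=\mathbb E\big[g^2\,\big|\,|g|>\tau\big],\qquad \theta=\frac{\omega}{L},\qquad \alpha=\frac{\theta}{1+s+\theta}. \tag{4}$$

We let $m\to\infty$ and assume the following for a fixed $\kappa\in(0,1)$.

- **(A1)** $n\ge m^{1+\kappa}$ and $\ln n=m^{o(1)}$.
- **(A2)** $L=m/N$ is an integer, $L\ge2$, and $\theta\ge\kappa$.
- **(A3)** $K(1+s)\le m^{1-\kappa}$.

Then $\omega\sim\tau^2\sim2\ln(n/m)$, and both $L$ and $\omega$ are $m^{o(1)}$. Almost surely there are no ties, any $m$ columns are independent, and $r^k\ne0$ for $k<L$. Hence gOMP performs exactly $L$ iterations.

In all proofs we take $\sigma=1$ and put $\lambda=\sqrt{\ln n/m}$. The constants $c,C>0$ depend only on $\kappa$. A quantity is *small* if its norm is $O(m^{-c})$, and $X\approx Y$ means $X=Y(1+\text{small})$. "With high probability" (w.h.p.) means with probability $1-O(m^{-c})$. A small quantity remains small after multiplication by $m^{o(1)}$, and we may take union bounds over the $L$ iterations. A matrix is *Gaussian on $V$* if its columns are i.i.d. $\mathcal N(0,P_V/m)$.

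We use three standard facts about a $d\times b$ matrix $Z$ with i.i.d. $\mathcal N(0,1)$ entries [15], [16].

- **(G1)** If $d\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** For fixed $A$, $\|AZ\|\le\|A\|_F+\|A\|(\sqrt b+t)$ with probability at least $1-e^{-t^2/2}$.
- **(G3)** If $d\ge b$ and $w$ is a fixed unit vector, then $1/(w'(Z'Z)^{-1}w)$ has the law $\chi^2_{d-b+1}$.

*Lemma 2.1:* Fix $B\subseteq\Omega$, and let $y_B=\Phi_Bx_B+v$ and $\nu=1+\|x_B\|^2$. Then

$$\Phi_B=\frac{y_Bx_B'}{\nu}+Z_B\Big(I-\frac{x_Bx_B'}{\nu}\Big)^{1/2},$$

where $Z_B$ is Gaussian on $\mathbb R^m$ and independent of $(y_B,\Phi_{\Omega\setminus B})$.

*Proof:* Regress each row of $\Phi_B$ on the corresponding entry of $y_B$. ∎

*Lemma 2.2:* W.h.p., the following hold.

1) The Gram matrix of $[\Phi_T,v]$ is within $C\lambda\sqrt K$ of the identity.
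2) $|\langle\phi_j,r^k\rangle|\le C\lambda\|r^k\|$ for all $k<L$ and all null $j\notin T^k$.
3) For $j\in\Gamma^1$, we have $|x_j|\le C\lambda\sqrt{1+s}$, and $|\langle\phi_j,r^k\rangle|\le C\lambda\sqrt{1+s}\,\|r^k\|$ whenever $j\notin T^k$. In particular, $x_{\Gamma^1}$ is small.

*Proof:* See Appendix A. ∎

*Lemma 2.3:* Let $U,B$ be disjoint, with $\Phi_{U\cup B}$ of full column rank. Put $A=\Phi_U^\dagger$, $Y=P_U^\perp\Phi_B$, $r=P_U^\perp y$ and $u=Y^\dagger r$. Adding $B$ to $U$ changes the least squares coefficients by $(-A\Phi_Bu,\,u)$ and the residual to $r-Yu$. Moreover, $A_+=\Phi_{U\cup B}^\dagger$ satisfies

$$\|A_+\|_F^2=\|A\|_F^2+\|Y^\dagger\|_F^2+\|A\Phi_BY^\dagger\|_F^2,$$

$$\|A_+\|^2\le\|A\|^2+(1+\|A\Phi_B\|^2)\|Y^\dagger\|^2.$$

*Proof:* We have $A_+=\begin{bmatrix}A\\0\end{bmatrix}+\begin{bmatrix}-A\Phi_B\\I\end{bmatrix}Y^\dagger$, and the two terms have orthogonal row spaces. ∎

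The next lemma solves one least squares step for a Gaussian block with a rank-one term.

*Lemma 2.4:* Let $1\le p\le L-1$. Let $G$ have $N+O(K)$ columns and be Gaussian on a subspace of dimension $(p+1)N+O(K)$, orthogonal to a unit vector $e$. Fix vectors $b\ne0$ and $\tilde b$ of norm at most $m^{o(1)}$, and a symmetric matrix $\Sigma$ with $\Sigma-I$ small. Put $Y=eb'+G\Sigma^{1/2}$, $u=Y^\dagger e$ and $q=L\|b\|^2/p$. Then, w.h.p.,

$$\|e-Yu\|^2\approx\frac1{1+q},\qquad \|u\|^2\approx\frac{L(p+1)q}{p^2(1+q)^2},\qquad \langle\tilde b,u\rangle=\frac{L\langle\tilde b,b\rangle}{p(1+q)}+\text{small},$$

$$\|Y^\dagger\|^2\le \frac{CL}{p},\qquad \|Y^\dagger\|_F^2\approx \frac mp.$$

*Proof:* See Appendix B. ∎

Let $\rho=(1+\kappa/2)^{-1/2}$ and $\varepsilon=(1-\rho)/4$. We call the run *regular up to $k$* if, for all $l<k$,

$$\|r^{l+1}\|\le\rho\|r^l\|,\qquad t_l:=\min_{j\in\Lambda^{l+1}}|\langle\phi_j,r^l\rangle|\ge(1-\varepsilon)\frac{\tau\|r^l\|}{\sqrt m}. \tag{5}$$

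Let $\mathcal H_k$ be the $\sigma$-field generated by $y$, $\Lambda^1,\dots,\Lambda^k$ and $\Phi_{T^k}$. Let $\mathcal G_k$ be generated by $\mathcal H_k$ and $\Phi'r^k$. Note that $\mathcal G_k$ determines $\Lambda^{k+1}$.

*Proposition 2.5:* Let $0\le k<L$, $\Lambda=\Lambda^{k+1}$ and $e=r^k/\|r^k\|$. Outside an event of probability $O(m^{-c})$, regularity up to $k$ implies the following.

1) The second inequality in (5) holds for $l=k$, and $\|\Phi_{\Lambda\setminus T}'e\|^2\approx\theta$.
2) If $k\ge1$, then $a=\Phi_\Lambda'e$ satisfies $\|a\|^2\approx\theta$, and

$$P_{T^k}^\perp\Phi_\Lambda=ea'+G\Sigma^{1/2},\qquad P_{T^k}\Phi_\Lambda=Z+\Delta,$$

with $\Sigma-I$ and $\Delta$ small.

Here $\Sigma$ is $\mathcal G_k$-measurable, and $G,Z$ are defined on an extension of the probability space. Given $\mathcal G_k$, they are independent and Gaussian on $\mathrm{span}(y,\Phi_{T^k})^\perp$ and $\mathrm{span}(\Phi_{T^k})$, respectively.

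*Proof:* See Appendix C. ∎

## III. Distortion of gOMP without a Stopping Rule

We first describe all iterations but the last.

*Theorem 3.1 (Distortion before interpolation):* Assume (A1)–(A3). With probability tending to one, uniformly over $1\le k\le L-1$,

$$\frac{\|x^k-x\|^2}{\sigma^2}=(1+o(1))\left[\alpha^2s+(1-\alpha)\left(\alpha+\frac1{L-1}+\frac{1-(1+\theta)^{1-k}}{1+\theta}\right)\right] \tag{6}$$

and

$$\frac{\|r^k\|^2}{\sigma^2}=(1+o(1))(1-\alpha)\Big(1-\frac1L\Big)\prod_{i=2}^k\frac{L-i}{L-i+\omega}.$$

At $k=L-1$, the right side of (6) is $(1+o(1))F$, with $F$ as in (2).

The term $\alpha^2s$ is a bias. The wrong columns chosen in the first iteration are aligned with $y$, and they absorb a fraction $\alpha$ of the signal. The last term comes from the later blocks. These are aligned with the remaining noise, and a larger block fits that noise with smaller coefficients.

*Theorem 3.2 (Distortion at interpolation):* Assume (A1)–(A3), and let

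$$D=(1-\alpha)\,m\Big/\binom{\omega+L-2}{L-1},\qquad\text{where}\quad \binom{\omega+L-2}{L-1}=\prod_{p=1}^{L-1}\frac{\omega+p-1}{p}. \tag{7}$$

On an extension of the probability space, there is a standard normal $g$ such that, with probability tending to one,

$$\|x^L-x\|^2=(1+o(1))\,\sigma^2\Big(F+\frac D{g^2}\Big).$$

We now read off the effect of $N$. All corollaries assume (A1)–(A3).

*Corollary 3.3 (Best selection size for unknown $s$):* If $\theta\to\theta_*\in(0,\infty)$, then $F=f(\theta_*,s)+o(1)$, where

$$f(\theta,s)=\frac1{1+\theta}+\frac{\theta^2(2+\theta)\,s}{(1+\theta)(1+s+\theta)^2}.$$

The function $\max_{s\ge0}f(\theta,s)$ has its unique minimum at $\theta=1$, with value $11/16$. If $\theta\to\infty$, then $F\to\infty$ for $s=\theta$.

*Proof:* When $\theta$ is bounded, $L\to\infty$, and (2) reduces to $f$. The maximum over $s$ is attained at $s=1+\theta$. With $w=1+\theta$, it equals $(w-1+3/w+1/w^2)/4$, whose derivative is $(w-2)(w+1)^2/(4w^3)$. The value at $w=2$ is $11/16$. Finally, $s=\theta\to\infty$ gives $\alpha^2s\sim\theta/4$. ∎

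*Corollary 3.4 (Vanishing distortion):* Suppose $\liminf s>0$. Then $F\to0$ if and only if $\theta\to\infty$, $L\to\infty$ and $\theta^2/s\to0$. In that case,

$$F\sim\frac1\theta+\frac{\theta^2}{s}+\frac1L. \tag{8}$$

In every case, $F\ge(1-o(1))\sqrt{2/\ln(n/m)}$. This bound is attained when $L\sim\sqrt\omega$ and $s/\omega^{3/2}\to\infty$.

*Proof:* If $F\to0$, then $\alpha^2s\to0$, and so $\alpha\to0$. The condition $\theta^2/s\to0$ also implies $\alpha\to0$. Since $\theta\ge\kappa$, the relation $\alpha\to0$ forces $\alpha\sim\theta/s$. Therefore $F\sim\theta^2/s+\theta/s+1/(L-1)+1/(1+\theta)$, which proves the equivalence and (8). For the last two claims, use $\theta L=\omega$ and $1/\theta+1/L\ge2/\sqrt\omega$. ∎

*Corollary 3.5 (Threshold in the last iteration):* Let

$$h(\theta)=\ln\Big(1+\frac1\theta\Big)+\frac{\ln(1+\theta)}{\theta},\qquad h(\infty)=0.$$

1) Suppose $n=m^{1+\beta+o(1)}$ and $\theta\to\theta_*\in(0,\infty]$. If $2\beta h(\theta_*)>1$, then $\|x^L-x\|^2/(\sigma^2F)\to1$ in probability. If $2\beta h(\theta_*)<1$, then, with probability tending to one,

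$$\|x^L-x\|^2=\sigma^2m^{1-2\beta h(\theta_*)+o(1)}.$$

2) Suppose $\liminf s>0$. If $\ln n=O(\ln m)$, then $\|x^L-x\|/\sigma$ does not tend to zero in probability. It does tend to zero if $\theta\to\infty$, $\theta^2/s\to0$ and $\liminf L/\ln m>0$.

*Proof:* Comparing the logarithm of the product in (7) with $\int_0^L\ln(1+\omega/t)\,dt=\omega h(\theta)$ gives

$$\ln D=\ln m-\omega h(\theta)+O(\ln\omega).$$

Since $\ln F=O(\ln\omega)=o(\ln m)$, part 1 follows from Theorem 3.2.

For part 2, $F\to0$ requires $\theta\to\infty$. If $\omega=O(\ln m)$, this gives $D=m^{1-o(1)}$. Under the last set of conditions, $F\to0$ and $\omega h(\theta)\ge L\ln(1+\theta)\gg\ln m$, so $D\to0$. ∎

*Remark 1 (The three regimes):* The function $h$ decreases from $\infty$ to $0$, so each $\beta$ has exactly one critical value of $\theta$. Interpolation is tempered below it and catastrophic above it. For $n=m^2$, the critical value is about $5.6$. The choice $\theta=1$ is tempered whenever $\beta>1/(4\ln2)$. For a nonvanishing signal, benign interpolation in our range requires both $s\to\infty$ and superpolynomial $n$.

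*Remark 2 (Comparison with blind selection):* Columns chosen independently of $y$ correspond formally to $\omega=1$ and $\alpha=0$. Then (7) gives $D=m$, and $m/g^2$ is the classical limit for a square Gaussian system. Greedy selection leaves the law $1/g^2$ unchanged and divides its scale by a binomial coefficient.

*Remark 3 (Comparison with basis pursuit):* By Corollary 3.4, the best squared distortion of $x^{L-1}$ for a nonvanishing signal has order $\sigma^2/\sqrt{\ln(n/m)}$. By Theorem 3.2, $x^L$ is no better. Basis pursuit attains $\sigma^2/\ln(n/m)$ [10]. The gap comes from the term $1/L$ in (8): at high $s$, the first block is chosen almost without regard to the noise.

*Remark 4 (Scope):* The results concern a fixed signal, random noise, and the unpruned estimate of Table I. No lower bound on the nonzero entries of $x$ is required. We make no claim about adversarial noise or about $\theta\to0$, and optimality of $N$ is meant within (A2).

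## IV. Proof of Theorem 3.1

### A. Sketch of Proof

Let $A_k=\Phi_{T^k}^\dagger$ and $f_k=1+\|A_k\|_F^2/m$. We follow $\|r^k\|$, $\|x^k-x\|$, $f_k$ and $\|A_k\|$ by induction on $k$.

The first iteration captures all of the signal except a small part, and it is computed directly. In later iterations, Proposition 2.5 and Lemma 2.4 give the coefficients of the new block. The correction to the old coefficients is governed by $f_k$. The spectral norm $\|A_k\|$ is needed only to control error terms.

### B. The First Iteration

Let $S=T\cap\Lambda^1$ and $B=\Lambda^1\setminus T$. We condition on $\Phi_T$, $v$ and $\Phi'y$, which determine $S$ and $B$, and we add $B$ to $S$ by Lemma 2.3. By Lemma 2.2,

$$\|y\|^2\approx1+s,\qquad \|P_S^\perp y\|\approx1,\qquad \Phi_S^\dagger y=x_S+\text{small}.$$

Let $e_1$ and $e_2$ be the unit vectors along $P_S^\perp y$ and $P_Sy$. If $S=\emptyset$, the terms involving $e_2$ are absent. Write $y/\|y\|=\gamma_1e_1+\gamma_2e_2$, so that $\gamma_1^2\approx1/(1+s)$.

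The part of $\Phi_B$ orthogonal to $y$ is Gaussian on $y^\perp$. Put

$$a=\Phi_B'y/\|y\|,\qquad \tilde a=\Phi_B'(\gamma_2e_1-\gamma_1e_2).$$

Proposition 2.5 gives $\|a\|^2\approx\omega/L$. The vector $\tilde a$ has i.i.d. $\mathcal N(0,1/m)$ entries, so w.h.p. $\|\tilde a\|^2\approx1/L$ and $\langle a,\tilde a\rangle$ is small. We have

$$Y:=P_S^\perp\Phi_B=e_1b'+G,\qquad P_S\Phi_B=e_2\tilde b'+Z_0,$$

where $b=\gamma_1a+\gamma_2\tilde a$ and $\tilde b=\gamma_2a-\gamma_1\tilde a$. The matrices $G$ and $Z_0$ are independent of each other and of $\tilde a$. They are Gaussian on $\mathrm{span}(y,\Phi_S)^\perp$ and $\mathrm{span}(\Phi_S)\cap e_2^\perp$, respectively. Furthermore,

$$\|b\|^2\approx\frac{\omega+s}{(1+s)L},\qquad \langle\tilde b,b\rangle=\frac{\sqrt s\,(\omega-1)}{(1+s)L}+\text{small}.$$

Apply Lemma 2.4 with $p=L-1$, and set

$$\alpha_1=\frac{\omega-1}{(1+s)L+\omega-1}.$$

Then $1/(1+q)\approx(1-\alpha_1)(1-1/L)$. For the coefficient vector $u$ on $B$, we obtain

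$$\|r^1\|^2\approx R_1:=(1-\alpha_1)\Big(1-\frac1L\Big),$$

$$\|u\|^2\approx(1-\alpha_1)\Big(\alpha_1+\frac1{L-1}\Big),\qquad \langle\tilde b,u\rangle=\alpha_1\sqrt s+\text{small}.$$

The coefficient vector on $S$ is $\Phi_S^\dagger(y-e_2\langle\tilde b,u\rangle-Z_0u)$. The vector $Z_0u$ is small w.h.p., because $Z_0$ is independent of $u$ and is Gaussian on a subspace of dimension at most $K$. Also $\|\Phi_S^\dagger e_2\|\approx1$, and $x_{\Gamma^1}$ is small. Hence

$$\|x^1-x\|^2\approx\alpha_1^2s+(1-\alpha_1)\Big(\alpha_1+\frac1{L-1}\Big). \tag{9}$$

Here the small additive errors become relative errors, because the right side of (9) is at least $c/\omega$.

We have $\|\Phi_B\|\le C\sqrt\omega$ and $\|Y^\dagger\|\le C$. In Lemma 2.3, the matrices $\Phi_S^\dagger$ and $\Phi_S^\dagger\Phi_BY^\dagger$ have rank at most $K$. Therefore

$$\|A_1\|^2\le C\omega,\qquad f_1\approx\frac L{L-1}. \tag{10}$$

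Finally, $\|r^1\|^2/\|y\|^2\approx(L-1)/((1+s)L+\omega-1)$, and this ratio is at most $1/(1+\theta)$. Together with part 1 of Proposition 2.5, this shows that the run is regular up to $1$.

### C. The Later Iterations

Let $1\le k\le L-1$. Assume that the run is regular up to $k$ and that

$$\|A_k\|\le\omega^{C_0},\qquad f_k\le2L,\qquad \|x^k-x\|\ge\omega^{-1}, \tag{11}$$

where the constant $C_0$ is fixed below. Only (5) and (11) enter the error estimates of a step, so their exponents do not deteriorate with $k$.

Use Proposition 2.5, and write $A=A_k$, $Y=ea'+G\Sigma^{1/2}$ and $u=Y^\dagger r^k$. By Lemma 2.3,

$$x^{k+1}-x^k=(-A(Z+\Delta)u,\ u).$$

Given $\mathcal G_k$ and $G$, the vector $AZu/\|u\|$ has the law $\mathcal N(0,AA'/m)$. Its squared norm has mean $f_k-1$ and variance at most $2\|A\|^2f_k/m$. Its inner product with a fixed unit vector has variance at most $\|A\|^2/m$. By Chebyshev's inequality and the smallness of $A\Delta$, w.h.p.,

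$$\|x^{k+1}-x^k\|^2\approx f_k\|u\|^2.$$

On $\Lambda^{k+1}$, the error $x^k-x$ equals $-x_{\Lambda^{k+1}}$, which is small. Thus $\langle x^k-x,\,x^{k+1}-x^k\rangle$ is a small multiple of $\|x^k-x\|\,\|u\|$. It follows that

$$\|x^{k+1}-x\|^2\approx\|x^k-x\|^2+f_k\|u\|^2. \tag{12}$$

This holds also for $k=L-1$.

Now let $k\le L-2$ and $p=L-k-1$. Lemma 2.4 applies with $q\approx\omega/p$ and gives

$$\|r^{k+1}\|^2\approx\frac{p}{p+\omega}\|r^k\|^2,\qquad \|u\|^2\approx\frac{\omega L(p+1)}{p(p+\omega)^2}\|r^k\|^2. \tag{13}$$

Since $p/(p+\omega)\le1/(1+\kappa)$, the run is regular up to $k+1$.

It remains to propagate (11). Given $\mathcal G_k$ and $G$, the variable $\|AZY^\dagger\|_F^2$ has mean $(f_k-1)\|Y^\dagger\|_F^2$ and variance at most $2\|A\|^4\|Y^\dagger\|^4=m^{o(1)}$. Also, $\|A\Delta Y^\dagger\|_F/\sqrt m$ is small. Lemmas 2.3 and 2.4 give, w.h.p.,

$$f_{k+1}\approx f_k\Big(1+\frac1p\Big). \tag{14}$$

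By (G2) with $t=\sqrt N$, and since $\|\Delta\|\le L^{-1/2}$ for large $m$,

$$\|A(Z+\Delta)\|^2\le C\big(f_k+\|A\|^2/L\big).$$

Lemma 2.3 then yields

$$\|A_{k+1}\|^2\le\Big(1+\frac{C_1}p\Big)\|A_k\|^2+C_1L^2, \tag{15}$$

where $C_1$ does not depend on $C_0$.

Iterating (15) from (10) gives $\|A_{k+1}\|^2\le CL^{C_1}(\omega+L^3)$. This is at most $\omega^{2C_0}$ for a suitable $C_0$, because $L\le\omega/\kappa$. Iterating (14) gives

$$f_{k+1}\approx\frac L{L-k-1}. \tag{16}$$

The last condition in (11) follows from (9) and (12). This completes the induction.

### D. Proof of (6)

Define $R_i=R_{i-1}(L-i)/(L-i+\omega)$ for $2\le i\le L-1$. By (12), (13) and (16), w.h.p. and for all $k\le L-1$,

$$\|r^k\|^2\approx R_k,\qquad \|x^k-x\|^2\approx\|x^1-x\|^2+\sum_{i=2}^kJ_i,\qquad J_i=\frac{R_{i-1}\,\omega L^2}{(L-i)(L-i+\omega)^2}.$$

Since $\alpha_1\sim\alpha$ and $1-\alpha_1\sim1-\alpha$, the formula for the residual follows. For $p=L-i\ge2$,

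$$\frac{J_{i+1}}{J_i}=\frac{p^2(p+\omega)}{(p-1)(p-1+\omega)^2}\le(1+o(1))\frac{p+2}{p+2+\omega}\le\frac{1+o(1)}{1+\theta}.$$

Thus the terms decay at a uniform geometric rate. By passing to subsequences, it suffices to consider two cases.

- If $L\to\infty$, then $J_i\sim(1-\alpha)\theta(1+\theta)^{-i}$ for each fixed $i$. By the geometric decay, uniformly in $k\ge2$,
$$\sum_{i=2}^kJ_i\sim(1-\alpha)\frac{1-(1+\theta)^{1-k}}{1+\theta}.$$
- If $L$ is constant, both sides of this relation are $O((1-\alpha)/\omega)$. They are negligible compared with the term $(1-\alpha)/(L-1)$.

Together with (9), this proves (6). If $L\ge3$, then $(1+\theta)^{2-L}\to0$, since $\theta L\to\infty$ and $\theta\ge\kappa$. If $L=2$, then $1/(1+\theta)$ is negligible compared with $1/(L-1)$. In both cases, the value at $k=L-1$ is $(1+o(1))F$. ∎

## V. Proof of Theorem 3.2

Take $k=L-1$ in Proposition 2.5. The matrix $G$ now has $N$ columns and is Gaussian on a subspace of dimension $N-1$. Its kernel is a uniformly distributed line. We may therefore write this kernel as $\mathrm{span}(z)$, where $z\sim\mathcal N(0,I_N)$ is independent of $\mathcal G_{L-1}$.

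The last coefficient vector solves $Yu=r^{L-1}$, that is,

$$G\Sigma^{1/2}u=0,\qquad \langle a,u\rangle=\|r^{L-1}\|.$$

Hence

$$u=\|r^{L-1}\|\frac{\Sigma^{-1/2}z}{\|\Sigma^{-1/2}a\|\,g},\qquad g:=\frac{\langle\Sigma^{-1/2}a,z\rangle}{\|\Sigma^{-1/2}a\|}.$$

The variable $g$ is standard normal. W.h.p., $\|z\|^2\approx N$ and $\|a\|^2\approx\omega N/m$, so

$$\|u\|^2\approx\frac{mR_{L-1}}{\omega g^2}.$$

By (12) and $f_{L-1}\approx L$,

$$\|x^L-x\|^2\approx\|x^{L-1}-x\|^2+\frac{mLR_{L-1}}{\omega g^2}.$$

Finally,

$$\frac{mLR_{L-1}}{\omega}=(1-\alpha_1)\,m\,\frac{L-1}{\omega}\prod_{p=1}^{L-2}\frac p{p+\omega}\sim D.$$

Theorem 3.1 now gives the result. ∎

## VI. Conclusion

In the Gaussian model and under (A1)–(A3), we have found the distortion of gOMP at every iteration up to interpolation. The selection size acts as a regularization parameter. Increasing $N$ lowers the cost of fitting the noise, but it biases the signal estimate and eventually makes the last iteration unstable. Within this range, $N\sim m/(2\ln(n/m))$ minimizes the worst-case distortion before the last iteration. For polynomial $n$, the stability of the last iteration is decided by the sign of $2\beta h(\theta)-1$. It remains open whether the same formulas hold for non-Gaussian matrices.

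## Appendix A: Proof of Lemma 2.2

Part 1 follows from (G1). It implies that $\|y\|^2\approx1+s$. It also implies that $\langle v,y\rangle\approx1$, because $\lambda\sqrt{K(1+s)}$ is small.

The vector $z_j=(\phi_j-x_jv)/\sqrt{1+x_j^2}$ has the law $\mathcal N(0,I/m)$ and is independent of $x_j\phi_j+v$ and of the other columns. It is therefore independent of the run of gOMP on the same $y$ with column $j$ deleted. That run agrees with the actual run until $j$ is selected. A union bound over $j$ and $k$ gives, w.h.p.,

$$|\langle\phi_j-x_jv,r^k\rangle|\le C\lambda(1+|x_j|)\|r^k\|\qquad\text{whenever } j\notin T^k. \tag{17}$$

This proves part 2.

Since $N>K$, the set $\Lambda^1$ contains a null index. Every $j\in\Gamma^1$ therefore satisfies $|\langle\phi_j,y\rangle|\le C\lambda\|y\|$. By (17) with $k=0$,

$$|x_j|\langle v,y\rangle\le C\lambda(2+|x_j|)\|y\|.$$

Since $\lambda\|y\|$ is small, we obtain $|x_j|\le C\lambda\sqrt{1+s}$. Substituting this bound into (17) proves part 3. ∎

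## Appendix B: Proof of Lemma 2.4

Let $H=\Sigma^{1/2}G'G\Sigma^{1/2}$ and $\hat q=b'H^{-1}b$. Since $Y'Y=H+bb'$, the Sherman–Morrison formula gives

$$u=\frac{H^{-1}b}{1+\hat q},\qquad \|e-Yu\|^2=\frac1{1+\hat q},\qquad 0\le\mathrm{tr}\,H^{-1}-\|Y^\dagger\|_F^2\le\|H^{-1}\|.$$

By (G1) with $t=\sqrt N/10$, w.h.p. $\|Y^\dagger\|^2\le\|H^{-1}\|\le CL/p$. Replacing $\Sigma$ by $I$ thus changes $H^{-1}$ and $H^{-2}$ by small matrices, and we may assume $\Sigma=I$.

By (G3), a fixed unit vector $w$ satisfies $w'H^{-1}w\approx L/p$, except with probability $\exp(-m^{c})$. This gives $\hat q\approx q$. Applied to the coordinate vectors, it gives $\mathrm{tr}\,H^{-1}\approx m/p$. By polarization, it gives the formula for $\langle\tilde b,u\rangle$.

It remains to evaluate $\|H^{-1}w\|^2$. By rotation invariance, take $w$ to be the first coordinate vector and write $G=[g_1,G_2]$. Then

$$\|H^{-1}w\|^2=(w'H^{-1}w)^2\big(1+\|G_2^\dagger g_1\|^2\big).$$

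The variable $\|G_2^\dagger g_1\|^2$ has the law of $z'(G_2'G_2)^{-1}z/m$, where $z$ is an independent standard normal vector. By (G3), it is $\approx(N/m)(L/p)=1/p$ w.h.p. Hence $\|H^{-1}w\|^2\approx L^2(p+1)/p^3$, which gives the formula for $\|u\|^2$. ∎

## Appendix C: Proof of Proposition 2.5

Let $V_0$ be the span of the mutually orthogonal increments $r^l-r^{l+1}$, $l<k$. Then $V_0\subseteq\mathrm{span}(\Phi_{T^k})$, and

$$V:=\mathrm{span}(r^0,\dots,r^k)=V_0\oplus\mathbb Re.$$

For $j\notin T^k$, put $\xi_j=\sqrt m\langle\phi_j,e\rangle$ and $h_j=P_{V_0}\phi_j$.

*Step 1: The conditional law.* Fix candidate sets $\Lambda^1,\dots,\Lambda^k$ with union $U$. The corresponding residuals and thresholds $t_l$ are functions of $(y,\Phi_U)$. The algorithm makes these selections exactly when a condition on $(y,\Phi_U)$ holds and every column outside $U$ lies in

$$\mathcal C=\{\phi:\ |\langle\phi,r^l\rangle|<t_l\ \text{ for all } l<k\}.$$

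Consequently, given $\mathcal H_k$, the unselected null columns are i.i.d. $\mathcal N(0,I/m)$ conditioned on $\mathcal C$. They are independent of the unselected columns in $T$. Membership in $\mathcal C$ depends only on $P_V\phi$.

*Step 2: The conditioning is weak.* Let $\pi(t)$ be the probability that $\phi\sim\mathcal N(0,I/m)$ lies in $\mathcal C$, given $\sqrt m\langle\phi,e\rangle=t$. Under this conditioning, $\sqrt m\langle\phi,r^l\rangle/\|r^l\|$ is normal with variance at most one and mean $t\|r^k\|/\|r^l\|$.

Suppose that the run is regular up to $k$ and that $|t|\le(1+\varepsilon)\tau$. The mean then has magnitude at most $\rho(1+\varepsilon)\tau$. This is below the threshold $(1-\varepsilon)\tau$ by at least $2\varepsilon\tau$. Hence

$$1-\pi(t)\le2Le^{-2\varepsilon^2\tau^2}\qquad\text{for } |t|\le(1+\varepsilon)\tau, \tag{18}$$

and this bound is small, since $\tau^2\ge\kappa\ln m$. Similarly, the Gaussian measure of $\mathcal C$ is $1-\text{small}$.

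Let $\varphi$ be the standard normal density. It follows that the conditional density of a null $\xi_j$ is at most $(1+\text{small})\varphi(t)$ everywhere, and is $\approx\varphi(t)$ for $|t|\le(1+\varepsilon)\tau$.

*Step 3: The selected correlations.* There are $\approx n$ unselected null indices. Since $\varphi(t+\varepsilon\tau)\le e^{-\varepsilon\tau^2}\varphi(t)$ for $t\ge\tau$, the range $|t|>(1+\varepsilon)\tau$ carries a small fraction of both the mass and the second moment of the range $|t|>\tau$. By Step 2 and the Chebyshev and Markov inequalities, the following hold w.h.p. among these indices.

- The number with $|\xi_j|>\tau$ is $\approx N$, and their sum of $\xi_j^2$ is $\approx N\omega$.
- The number with $|\xi_j|>(1+\varepsilon)\tau$ is $O(Nm^{-c})$.
- The number with $|\xi_j|>(1-\varepsilon)\tau$ is at least $N$.

The third statement gives the threshold bound for $l=k$.

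The set $\Lambda\setminus T$ consists of the null indices with the largest $|\xi_j|$, and its size is between $N-K$ and $N$. It thus differs from the set in the first statement by $O(Nm^{-c})$ indices. Each of these has $\xi_j^2\le C\ln n$, by Lemma 2.2. Hence $\|\Phi_{\Lambda\setminus T}'e\|^2\approx N\omega/m=\theta$, which proves part 1.

For $k\ge1$, the indices in $\Lambda\cap T$ contribute at most $CK(1+s)\lambda^2$ to $\|a\|^2$. This is small, so $\|a\|^2\approx\theta$.

*Step 4: The component in $V^\perp$.* Let $k\ge1$. Apply Lemma 2.1 with $B=\Omega\setminus U$ for each candidate history of Step 1. Given $(y,\Phi_U)$, the matrix $P_V^\perp Z_B$ is independent of $P_V\Phi_B$, and the latter determines the selections up to iteration $k+1$. Therefore, given $\mathcal H_k$ and $P_V\Phi$,

$$P_V^\perp\Phi_\Lambda=M+Z_1\Sigma^{1/2},\qquad M=\frac{P_V^\perp y_B\,x_\Lambda'}{\nu},\qquad \Sigma=I-\frac{x_\Lambda x_\Lambda'}{\nu},$$

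where $Z_1$ is Gaussian on $V^\perp$.

Here $y_B=y-\Phi_{T^k}x_{T^k}$ lies in $\mathbb Re\oplus\mathrm{span}(\Phi_{T^k})$. Hence the columns of $M$ lie in $\mathrm{span}(\Phi_{T^k})$. By Lemma 2.2, $\|y_B\|\le C$ and $x_\Lambda$ is small. Thus $M$ and $\Sigma-I$ are small.

*Step 5: The component in $V_0$.* Given $\mathcal G_k$, the vectors $h_j$ for null $j$ are independent. Each is $\mathcal N(0,P_{V_0}/m)$ conditioned on an event of probability $\pi(\xi_j)$.

For null $j\in\Lambda$, set $w_j=h_j$ with probability $\pi(\xi_j)$. Otherwise, draw $w_j$ from the same Gaussian law conditioned on the complementary event. For $j\in\Lambda\cap T$, draw $w_j$ from the unconditioned law. All new draws are independent. Given $\mathcal G_k$, the matrix $W=[w_j]_{j\in\Lambda}$ is then Gaussian on $V_0$ and independent of $Z_1$.

By (18), Step 3 and Markov's inequality, w.h.p. $w_j\ne h_j$ for only $O(Nm^{-c})$ null indices. Regularity gives

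$$\|r^l-r^{l+1}\|^2\ge(1-\rho^2)\|r^l\|^2.$$

Expanding $h_j$ in the orthogonal increments and using Lemma 2.2, we find $\|h_j\|^2\le CL\lambda^2$ for null $j$, and $\|h_j\|^2\le CL\lambda^2(1+s)$ for $j\in T$. Since $\dim V_0\le C\ln n$, also $\max_j\|w_j\|^2\le C\lambda^2$ w.h.p. Hence

$$\|P_{V_0}\Phi_\Lambda-W\|_F^2\le CL\lambda^2\big(Nm^{-c}+K(1+s)\big),$$

which is small.

Finally, put

$$G=P_{T^k}^\perp Z_1,\qquad Z=W+P_{T^k}Z_1,$$

$$\Delta=(P_{V_0}\Phi_\Lambda-W)+M+P_{T^k}Z_1(\Sigma^{1/2}-I).$$

The matrices $G$ and $Z$ have the stated conditional law. By (G1), $\|Z_1\|\le3$ w.h.p., so $\Delta$ is small. This proves part 2. ∎

## References

[1] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6202–6216, 2012.

[2] E. Liu and V. N. Temlyakov, "The orthogonal super greedy algorithm and applications in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 58, no. 4, pp. 2040–2047, 2012.

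[3] J. Wang, S. Kwon, and B. Shim, "A new look at generalized orthogonal matching pursuit: Stable signal recovery under measurement noise," preprint.

[4] J. Wang, S. Kwon, P. Li, and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1304.0941.

[5] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[6] Z. Xu, "The performance of orthogonal multi-matching pursuit under RIP," arXiv:1210.5323.

[7] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran, "Benign, tempered, or catastrophic: A taxonomy of overfitting," arXiv:2207.06569.

[8] V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai, "Harmless interpolation of noisy data in regression," arXiv:1903.09139.

[9] N. S. Chatterji and P. M. Long, "Foolish crowds support benign overfitting," arXiv:2110.02914.

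[10] G. Wang, K. Donhauser, and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," arXiv:2111.05987.

[11] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 53, no. 12, pp. 4655–4666, 2007.

[12] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, pp. 1094–1121, 2012.

[13] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[14] H. Huang and K. Tikhomirov, "Average-case analysis of the Gaussian elimination with partial pivoting," *Probab. Theory Related Fields*, 2024.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

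[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
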